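# Self-fulfilling arms races in election interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the election interference game of Dewhurst, Danforth and Dodds, two intelligence services push a noisy poll at quadratic cost, and each gains from the other's spending with weight $\lambda_R$ or $\lambda_B$. Inference from this model presupposes that the payoffs determine the equilibrium. For bounded Lipschitz final payoffs and strategies of finite expected expenditure, we prove that this holds exactly when $\lambda_R\lambda_B\le1$. When $\lambda_R\lambda_B>1$, the poll laws of exact subgame-perfect equilibria are weakly dense among all laws of continuous paths with the given starting point. This is so for every such pair of payoffs, every positive noise level and every horizon. For any number of players with an irreducible coupling matrix, the threshold is spectral radius one. Uniqueness holds at or below it. Above it, the same density holds for $\varepsilon$-equilibria in bounded strategies, even with bounded discontinuous payoffs.

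## I. Introduction

States that meddle in foreign elections do so covertly, and analysts must reconstruct their aims from public traces such as polls. Dewhurst, Danforth and Dodds [1] proposed a stochastic differential game for this purpose. A foreign service, Red, and a domestic service, Blue, both add drift to a noisy poll. Each pays for its own effort and gains from the effort it forces on the other. The authors observed arms races numerically under all-or-nothing payoffs, and they fitted the payoffs to data from 2016. Their inference rests on an assumption that they leave unproved: the coupled Hamilton–Jacobi–Bellman (HJB) equations have exactly one solution for given payoffs.

Rigorous work on such games has concentrated on bounded value functions. Bensoussan and Frehse [2] and Xing and Žitković [3] solve quadratic HJB systems using Lyapunov functions. For the uncoupled game $\lambda_R=\lambda_B=0$ with bounded path-dependent payoffs, Wang [4] proves existence and generic uniqueness in BMO controls and gives examples of nonuniqueness. Qiao and Zhang [5] characterize limits of approximate equilibrium payoffs when the coefficients are bounded, and they note that the quadratic case is harder. Frei, Mocha and Westray [6] use strict local martingales to produce a continuum of square-integrable solutions of a scalar quadratic backward equation. In their control problem the additional solutions are not optimal. The classical finite-horizon folk theorem [7] requires several equilibria of the stage game, whereas here the instantaneous game has only one.

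We allow history-dependent strategies of finite expected expenditure, and we consider $N$ players with a matrix $\Lambda$ of coupling weights. For irreducible $\Lambda$, the behavior of the game is decided by its spectral radius $\varrho$. For two players $\varrho=\sqrt{\lambda_R\lambda_B}$.

- If $\varrho\le1$ and the payoffs are bounded and Lipschitz, there is exactly one Nash equilibrium. The law of every $\varepsilon$-equilibrium is within $C\sqrt\varepsilon$ of its law in total variation (Theorem 1).
- If $\varrho>1$ and the payoffs are bounded and Borel, then for every $\varepsilon>0$ the laws of bounded $\varepsilon$-equilibria approximate every law of the poll (Theorem 2).
- If $\varrho>1$, there are two players, and the payoffs are bounded and Lipschitz, the same is true of exact subgame-perfect equilibria. Markov strategies suffice to approximate any drift with a smooth potential whose derivatives are all bounded, the potential itself included (Theorem 3).

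The condition $\varrho>1$ is also the instability criterion for Richardson's linear arms race $\dot a=(\Lambda-I)a$ [8]. Above this threshold, solutions of the kind found in [6] become true equilibria. They are arms races with nothing at stake, which every player values. The prospect of such a race can then reward almost any earlier behavior. We close by showing what this implies for inference from polls.

## II. Theory

### A. Election interference model

There are $N\ge2$ players. The latent poll $X_t\in\mathbb R^d$ starts at $x_0$ and obeys $dX=\sum_i u_i\,dt+\sigma\,dW$, with $\sigma>0$. Player $i$ minimizes
$$
E\Big[\Phi_i(X_T)+\int_0^T\Big(|u_i|^2-\sum_j\lambda_{ij}|u_j|^2\Big)dt\Big],
$$
where $\Lambda=(\lambda_{ij})$ is nonnegative with zero diagonal. The game of [1] has $N=2$, $d=1$, $\lambda_{12}=\lambda_R$ and $\lambda_{21}=\lambda_B$.

We divide $X$ and $u$ by $\sigma$ and put $g_i(x)=-\Phi_i(\sigma x)/(2\sigma^2)$. The volatility is then one, and player $i$ maximizes
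$$
J_i(u)=E^u\Big[g_i(X_T)-\int_0^TQ_i(u)\,dt\Big],\qquad 
Q_i(p)=\tfrac12|p_i|^2-\tfrac12\sum_j\lambda_{ij}|p_j|^2 .\tag{1}
$$
We always assume that $g$ is bounded and Borel, and we write $\Sigma p=\sum_ip_i$.

Let $P^0$ be Wiener measure started at $x_0$. A *strategy* is a progressively measurable functional of the poll whose *expenditure* $\int_0^T|u_i|^2dt$ is finite $P^0$-almost surely. A profile $u$ is *playable* if the stochastic exponential of $\int\Sigma u\cdot dX$ is a $P^0$-martingale. It then defines the law $P^u$ of the poll, under which $W=X-x_0-\int\Sigma u\,dt$ is a Brownian motion.

A profile is *admissible* if it is playable, has finite expected expenditures, and remains playable when any one player abstains by switching to $0$. The last condition excludes equilibria that survive only because abstention leaves the state equation without a solution. Bounded profiles are admissible.

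A *deviation* by player $i$ is any strategy $v$ such that $(v,u_{\neg i})$ is playable and $v$ has finite expected expenditure. We allow deviations that provoke infinite expected spending by the others. An admissible profile is an *$\varepsilon$-equilibrium* if no deviation gains more than $\varepsilon$, and an *equilibrium* if this holds with $\varepsilon=0$. It is *subgame perfect* if it is an equilibrium after every history. It is *Markov perfect* if, in addition, it depends only on $(t,X_t)$.

We call the coupling *weak* if $\varrho<1$, or if $\varrho=1$ and $\Lambda$ is irreducible. We call it *strong* if $\varrho>1$ and $\Lambda$ is irreducible. For two players these cases are exactly $\lambda_R\lambda_B\le1$ and $\lambda_R\lambda_B>1$. There is a vector $m$ with positive entries such that
$$
m\cdot Q(p)\ge0\quad\text{(weak)},\qquad m\cdot Q(p)=-\frac{\varrho-1}{2}\sum_jm_j|p_j|^2\quad\text{(strong)}.\tag{2}
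$$
Take $m^{\mathsf T}=\mathbf 1^{\mathsf T}(I-\Lambda)^{-1}$ if $\varrho<1$, and the left Perron vector otherwise.

### B. Value functions

Let $s$ denote the time remaining. The HJB system is
$$
\partial_sU=\tfrac12\Delta U+H(\nabla U),\qquad U(0,\cdot)=g,\qquad H_i(p)=p_i\cdot\Sigma p-Q_i(p),\tag{3}
$$
with feedback $u_i=\nabla U_i(T-t,X_t)$. We write $G_s$ for the heat semigroup, and $C_b^\infty$ for the smooth functions that are bounded together with each of their derivatives.

For Lipschitz $g$, the usual contraction in Duhamel's formula gives a bounded solution with bounded gradient for a short time. This solution is $C_b^\infty$ at positive times and continues as long as its gradient stays bounded.

Given a profile $u$ and $y\in\mathbb R^N$, define
$$
Y_i(t)=y_i+\int_0^tu_i\cdot dX-\int_0^tH_i(u)\,dt' .\tag{4}
$$
For a solution of (3) and its feedback, $U(T-t,X_t)$ has this form. Under the law of $(v,u_{\neg i})$, completing the square gives
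$$
dY_i=\Big[Q_i(v,u_{\neg i})-\tfrac12|v-u_i|^2\Big]dt+u_i\cdot dW.\tag{5}
$$

**Lemma 1.** *Suppose that $Y$ is bounded below by a constant and that $Y(T)=g(X_T)$, $P^0$-almost surely. If $u$ is admissible, it is an equilibrium with payoffs $y$. If $N=2$ and the coupling is strong, admissibility is automatic.*

*Proof.* Let $\tau_n$ be the first time that $\int_0^t|u|^2$ reaches $n$. Here and below, stopping times are capped at $T$. Take expectations in (5) at $\tau_n$ under a deviation $v$. Fatou's lemma for $Y_i$, and monotone convergence for each expenditure, give $J_i(v,u_{\neg i})\le y_i$. For $v=u_i$ the stochastic integral is square integrable, so $J_i(u)=y_i$.

Now let $N=2$ and let the coupling be strong. The profile stopped at $\tau_n$ is playable. Under its law, (2) and (5) give
$$
\frac{\varrho-1}2\,E\int_0^{\tau_n}\sum_jm_j|u_j|^2dt\le m\cdot y-\inf m\cdot Y .
$$
The stopped densities therefore have bounded entropy and are uniformly integrable. So $u$ is playable and has finite expected expenditure. If $i$ abstains, (5) with $v=0$ bounds $\lambda_{ij}E\int_0^{\tau_n}|u_j|^2$ in the same way. Since $\lambda_{ij}>0$, that profile is also playable. ∎

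### C. Weak coupling

**Theorem 1.** *Suppose that the coupling is weak.*

*(a) There is a Markov perfect equilibrium $\bar u$ with $|\bar u|\le C(T-t)^{-1/2}$. Every equilibrium has expected expenditure at most $C$. Every weak limit of laws of $\varepsilon$-equilibria, as $\varepsilon\to0$, has relative entropy at most $C$ with respect to $P^0$. Here $C$ depends only on $\Lambda$, $d$ and $\|g\|_\infty$.*

*(b) If $g$ is also Lipschitz, then $\bar u$ is bounded and is the only equilibrium, up to null sets. There is a constant $C'$ such that every $\varepsilon$-equilibrium $u$ satisfies $\|P^u-P^{\bar u}\|_{\rm TV}\le C'\sqrt\varepsilon$.*

The proof uses the function
$$
F(y)=\sum_im_i\big(y_i+\tfrac12e^{-2y_i}-\tfrac12\big).
$$
On bounded sets, $F$ is comparable to $|y|^2$ and $|\nabla F|\le C\sqrt F$. By (2) and $Q_i(p)\le\frac12|p_i|^2$,
$$
\begin{aligned}
\mathcal A(y,p)&:=\sum_i\Big(\partial_iF(y)\,Q_i(p)+\tfrac12\partial_i^2F(y)\,|p_i|^2\Big)\\
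&=m\cdot Q(p)+\sum_im_ie^{-2y_i}\big(|p_i|^2-Q_i(p)\big)\ \ge\ \tfrac12\sum_im_ie^{-2y_i}|p_i|^2 .
\end{aligned}\tag{6}
$$

#### 1. Existence

Given $F$, this part follows the Lyapunov function and hole-filling method of [2, 3]. First let $g$ be Lipschitz, and let $U$ be the local solution of (3). By Lemma 1, its values are equilibrium payoffs. Abstention gives $U_i\ge\inf g_i$, and (2) gives $m\cdot U\le\sup m\cdot g$. Hence $|U|\le M$, where $M$ depends only on $\Lambda$ and $\|g\|_\infty$.

Fix $(s,x)$ and a Brownian motion $B$. Put $Y_t=U(s-t,x+B_t)$ and $Z_t=\nabla U(s-t,x+B_t)$. For a constant $y$ with $|y|\le M$, let $n=\sum_i\partial_iF(Y-y)Z_i$. The drift of $e^{KF(Y-y)}$ is
$$
Ke^{KF}\Big(\mathcal A(Y-y,Z)-n\cdot\Sigma Z+\tfrac K2|n|^2\Big)\ge Ke^{KF}\Big(\mathcal A(Y-y,Z)-\frac{|\Sigma Z|^2}{2K}\Big).
$$
By (6), this is at least $|Z|^2$ when $K$ is large. Choosing $y=EY_r$ gives
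$$
I(r):=E\int_0^r|Z_t|^2dt\le C\operatorname{Var}(Y_r),\qquad 0<r\le s.\tag{7}
$$
In particular $I(s)\le C$. The Gaussian Poincaré inequality turns (7) into $I(r)\le CrI'(r)$, so $I(r)\le C(r/s)^\theta$ for some $\theta>0$. Consequently
$$
\|U(s)-G_rU(s-r)\|_\infty\le C(r/s)^\theta.\tag{8}
$$

Let $L=\sup\sqrt s\,\|\nabla U(s)\|_\infty$, taken over an interval of existence $[0,S]$. For $a,b\in(0,\frac12]$, apply Duhamel's formula on $[s-as,s]$. Use (8) at time $s-as$ with $r=bs$. This gives
$$
L\le C\big(b^{-1/2}+b^\theta a^{-1/2}+a^{1/2}L^2\big),\qquad C\ge1 .
$$
If $L\ge1$, choose $a^{1/2}=1/(4CL)$ and fix $b$ with $16C^2b^\theta\le1$. Then $L\le2Cb^{-1/2}$. So the solution is global and $|\nabla U|\le Cs^{-1/2}$. Its gradient is bounded, and Lemma 1 applies in every subgame.

For Borel $g$, mollify and pass to a locally smooth limit by interior parabolic estimates. The bounds on $U$, $\nabla U$ and $I(s)$ persist. So does the following consequence of (7):
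$$
|U(s)-G_sg|\le C\big(G_s|g|^2-|G_sg|^2\big).
$$
Martingale convergence now gives $U(T-t,X_t)\to g(X_T)$ almost surely. The bound on $I(s)$ says that each $\int\bar u_i\cdot dX$ is a BMO martingale. Exponentials of BMO martingales are martingales, and BMO is preserved under the resulting Girsanov transformations [9]. Thus $\bar u$ is admissible, and Lemma 1 applies again.

#### 2. Uniqueness and stability

Let $u$ be an $\varepsilon$-equilibrium. We may assume $0\le\varepsilon<1$. We work under $P^u$ and define
$$
Y_i(t)=E\Big[g_i(X_T)-\int_t^TQ_i(u)\,dt'\,\Big|\,\mathcal F_t\Big].
$$
Martingale representation is preserved under equivalent changes of measure, so $dY_i=Q_i(u)\,dt+Z_i\cdot dW$. Put $\xi=Z-u$. Two deviations control $\xi$ and $Y$.

For the first, let $D_i$ be the stochastic exponential of $\int\xi_i\cdot dW$, and let $\tau_i$ be its exit time from $(\frac12,2)$. Player $i$ plays $Z_i$ until a stopping time $\tau'\le\tau_i$ at which $\int(|Z|^2+|u|^2)$ is bounded, and then resumes $u_i$. The new law has density between $\frac12$ and $2$ with respect to $P^u$, so this is a deviation. Its gain is
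$$
E^v\int_0^{\tau'}\Big(Z_i\cdot\xi_i-u_i\cdot\xi_i-\tfrac12|\xi_i|^2\Big)dt=\tfrac12E^v\int_0^{\tau'}|\xi_i|^2dt,
$$
where $E^v$ denotes expectation under the new law. Letting $\tau'\uparrow\tau_i$, we find
$$
E\int_0^{\tau_i}|\xi_i|^2dt\le4\varepsilon,\qquad P^u(\tau_i<T)\le4E\big(D_i(\tau_i)-1\big)^2\le64\varepsilon .
$$

For the second, player $i$ abstains from the first time $\hat\tau_i$ at which $Y_i\le\inf g_i-1$. This is a deviation by admissibility, and it gains at least $P^u(\hat\tau_i<T)$. That probability is therefore at most $\varepsilon$.

Let $\tau$ be the minimum of all the $\tau_i$ and $\hat\tau_i$. Since $m\cdot Y\le\sup m\cdot g$ by (2), we have
$$
|Y|\le C\ \text{ on }[0,\tau],\qquad P^u(\tau<T)+E\int_0^\tau|\xi|^2dt\le C\varepsilon.\tag{9}
$$

For (a), note that $Q(u)=Q(Z)+O(|Z||\xi|+|\xi|^2)$. By (6), the drift of $F(Y)$ on $[0,\tau]$ is at least $a|Z|^2-C|\xi|^2$ for some $a>0$. Hence $E\int_0^\tau|u|^2\le C$. When $\varepsilon=0$ we have $\tau=T$, and this is the expenditure bound. In general, the profile stopped at $\tau$ has a law of bounded relative entropy that lies within $C\varepsilon$ of $P^u$ in total variation. Lower semicontinuity of entropy completes (a).

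For (b), put $\tilde Y=Y-U(T-t,X_t)$ and $z=Z-\bar u(t,X_t)$. Then
$$
d\tilde Y_i=\big[Q_i(u)-Q_i(\bar u)-\bar u_i\cdot\Sigma(u-\bar u)\big]dt+z_i\cdot dW .
$$
Since $u-\bar u=z-\xi$ and $\bar u$ is bounded, the bracket equals $Q_i(z)+O(|z|+|\xi|+|z||\xi|+|\xi|^2)$. By (6) and $|\nabla F|\le C\sqrt F$, the drift of $F(\tilde Y)$ on $[0,\tau]$ is at least
$$
a|z|^2-C|\xi|^2-CF(\tilde Y).
$$
Apply Itô's formula to $e^{Ct}F(\tilde Y)$, and use (9) and $\tilde Y(T)=0$. We obtain
$$
E\int_0^\tau|u-\bar u(t,X_t)|^2dt\le C\varepsilon .
$$
For $\varepsilon=0$ this is uniqueness. In general it bounds the relative entropy of $P^u$ with respect to $P^{\bar u}$ on $\mathcal F_\tau$ by $C\varepsilon$. Pinsker's inequality and (9) give the total variation bound. ∎

### D. Strong coupling

#### 1. An arms race without stakes

Assume now that the coupling is strong. For scalar $p_i\ge0$,
$$
H_i(p)=\tfrac12p_i^2+p_i\sum_{j\ne i}p_j+\tfrac12\sum_j\lambda_{ij}p_j^2\ge0 .
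$$
By Brouwer's theorem, $p\mapsto H(p)/\Sigma H(p)$ has a fixed point in the simplex. Rescaling it gives a nonzero $c\ge0$ with $H(c)=c/2$. If $c_i=0$, then $c_j=0$ whenever $\lambda_{ij}>0$, so irreducibility forces every $c_i>0$. With $\alpha=\Sigma c$ and $\beta=\frac12-\alpha$, we have
$$
H(c\,p)=\tfrac12|p|^2c\quad(p\in\mathbb R^d),\qquad Q(c)=-\beta c,\qquad\beta>0.\tag{10}
$$
The sign of $\beta$ follows from (2).

By (10), $U=c\log w$ solves the differential equation in (3) whenever $w$ is a positive solution of the heat equation. There is also a direct interpretation. Suppose that the players push the poll with efforts $c_i$ for as long as a counter obeying $dh=-\beta\,dt+dW$ stays positive. Player $i$ earns $\beta c_i$ per unit time, and the expected remaining time is $h/\beta$. The race is therefore worth $c_ih$, and this makes $c_i$ the optimal effort.

#### 2. Steering the poll

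Let $\mathcal P$ be the set of all probability laws on continuous paths from $x_0$ on $[0,T]$. We give it the topology of weak convergence for the uniform norm.

**Lemma 2.** *For every nonempty open $\mathcal O\subset\mathcal P$ there are $t_0\in(0,T)$, $\eta>0$ and $\psi(t,x,y)\in C_b^\infty$ with the following property. Every process $dX=b_t\,dt+dW$ from $x_0$ that satisfies*
$$
\int_0^T\big|b_t-1_{\{t\ge t_0\}}\nabla_x\psi(t,X_t,X_{t_0})\big|\,dt\le\eta
$$
*almost surely has its law in $\mathcal O$.*

*Proof.* The set $\mathcal O$ contains a finite mixture $\sum p_k\delta_{\gamma_k}$ of smooth paths that are constant near time zero. Choose $t_0$ so small that these paths are constant on $[0,t_0]$ and $W$ is small there with high probability. Choose disjoint compact sets $A_k$ whose interiors contain $x_0+W_{t_0}$ with probabilities close to $p_k$. Using cutoffs, arrange that
$$
\psi(t,x,y)=\dot\gamma_k(t)\cdot(x-\gamma_k(t))-\tfrac L2|x-\gamma_k(t)|^2\qquad\text{for }y\in A_k,\ |x-\gamma_k(t)|\le1 .
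$$
On $\{X_{t_0}\in A_k\}$, until $|X-\gamma_k|$ reaches one,
$$
|X_t-\gamma_k(t)|\le|W_{t_0}|+\eta+\Big|\int_{t_0}^te^{-L(t-r)}dW_r\Big| .
$$
Integration by parts and continuity of $W$ show that the last term tends to zero uniformly as $L\to\infty$. Take $L$ large and $\eta$ small. ∎

#### 3. Approximate equilibria

**Theorem 2.** *Suppose that the coupling is strong and $g$ is bounded and Borel. For every bounded progressively measurable drift $b$ and every $\varepsilon>0$, there are $\delta\in(0,\varepsilon)$ and a bounded $\varepsilon$-equilibrium $u$ with*
$$
\Sigma u=b\ \text{ on }[0,T-\delta],\qquad\int_{T-\delta}^T|u|\,dt\le\varepsilon .
$$
*If $1$ is not an eigenvalue of $\Lambda$, which is always so when $N=2$, then $u$ can be made to agree on $[0,T-\delta]$ with any prescribed bounded profile. For each $\varepsilon>0$, the laws of bounded $\varepsilon$-equilibria are dense in $\mathcal P$.*

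The idea is to end the campaign with a large race in which each player has a spending quota. Whatever a player is owed for its earlier conduct is deducted from that quota.

*Proof.* For a bounded profile $u$, define $Y$ by (4) and put $\xi=g(X_T)-Y(T)$. By (5), a deviation has payoff
$$
y_i+E^v\xi_i-\tfrac12E^v\int_0^T|v-u_i|^2dt .
$$
The quantity subtracted is the relative entropy of the new law with respect to $P^u$. By the Gibbs variational inequality, the gain is at most
$$
\log E^ue^{\xi_i}-E^u\xi_i\le E^u\varphi(\xi_i),\qquad\varphi(x)=e^x-1-x .
$$
Call a random vector $\xi'$ *small* if $E\varphi(5\xi_i')\le\varepsilon$ for all $i$. By convexity, it suffices to write $\xi$ as a sum of five small vectors. Put $t_1=T-\delta$. We choose $\delta$ last, and the other constants do not depend on it.

*The campaign.* Let $P^b$ be the law with drift $b$, and let $M_t=E^b[g(X_T)\mid\mathcal F_t]$. Until $t_1$ the players follow a bounded profile $\bar u$ with $\Sigma\bar u=b$. Define
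$$
\bar Y=M_0+\int_0^{t_1}\bar u\cdot dW+\int_0^{t_1}Q(\bar u)\,dt .
$$
We need a small $\xi^1$ such that $\bar Y-M_{t_1}+\xi^1$ lies in the range of $I-\Lambda$. If $I-\Lambda$ is invertible, any $\bar u$ will do, with $\xi^1=0$.

Otherwise, choose a bounded $z$ for which $M_T-M_0-\int_0^Tz\cdot dW$ is small. To find one, truncate the integrand of $M$ at a high level, and stop the integral when its norm reaches $2\|g\|_\infty+1$. The error is uniformly bounded and tends to zero in probability. Let $\xi^1$ be its conditional expectation at $t_1$, which is small by Jensen's inequality. Set $\bar u_i=z_i+c_i(b-\Sigma z)/\alpha$. The range condition holds because $c$ and all values of $Q$ lie in the range of $I-\Lambda$.

In both cases, apply a linear right inverse of $I-\Lambda$ on its range. The result has Gaussian tails, uniformly in $\delta$. Truncating it gives
$$
\bar Y=M_{t_1}+\tfrac12(I-\Lambda)\kappa-\xi^1-\xi^2,
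$$
where $\xi^2$ is small and $\kappa$ is $\mathcal F_{t_1}$-measurable and bounded uniformly in $\delta$. We start $Y$ at $y=M_0+Kc$, so that $Y(t_1)=\bar Y+Kc$.

*The quota.* Let $\delta'=\delta/(1+L)$, and write $t=t_1+\delta'\theta$ for $\theta\in[0,1+L]$. In this period player $i$ applies an effort $a_i/\sqrt{\delta'}$ in the first coordinate direction. By Brownian scaling, $dY=Q(a)\,d\theta+a\,dB_\theta$ for a standard Brownian motion $B$.

For $\theta\le1$, take $a_i=(A^2c_i^2-\kappa_i)^{1/2}$ with $A$ large. By (10), $Q(a)=-\beta A^2c-\frac12(I-\Lambda)\kappa$. At $\theta=1$ we therefore have
$$
Y=M_{t_1}-\xi^1-\xi^2-\xi^3+h_1c,\qquad\xi^3=(Ac-a)B_1,\qquad h_1=K-\beta A^2+AB_1 .
$$
Since $|Ac-a|=O(1/A)$, we can fix $A$ so that $\xi^3$ is small.

*The race.* For $\theta>1$, take $a=c$ while $h>0$ and $a=0$ afterwards. Here $h$ starts at $h_1$ and obeys $dh=-\beta\,d\theta+dB$ while it is positive. Let $h_*$ be its final value, and put $\xi^4=-h_*c$. Then $h_*^-=h_1^-$ and $h_*^+\le(h_1-\beta L+B_{1+L}-B_1)^+$. Moreover,
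$$
\varphi(5\xi_i^4)\le\varphi(5c_ih_1^-)+5c_ih_*^+ .
$$
Taking $K$ large and then $L$ large makes $\xi^4$ small.

We now have $\xi=\xi^1+\dots+\xi^5$, where $\xi^5=g(X_T)-M_{t_1}$. The expenditure after $t_1$ is bounded by a constant independent of $\delta$. Hence $\int_{t_1}^T|u|=O(\sqrt\delta)$, and $dP^u/dP^b$ is bounded in $L^2(P^b)$ uniformly in $\delta$. The vector $\xi^5$ is bounded and tends to zero in $L^2(P^b)$. It is therefore small under $P^u$ once $\delta$ is small. The two laws agree on $\mathcal F_{t_1}$, so $\xi^1$ and $\xi^2$ are also small under $P^u$.

For $N=2$ the eigenvalues of $\Lambda$ are $\pm\varrho\ne1$. Density follows from Lemma 2, on applying the construction with a smaller $\varepsilon$. ∎

#### 4. Subgame-perfect Nash equilibria

For two players we can remove the error entirely, in every subgame.

**Theorem 3.** *Let $N=2$ and $\lambda_R\lambda_B>1$, and let $g$ be bounded and Lipschitz.*

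*(a) For every $\psi\in C_b^\infty([0,T]\times\mathbb R^d)$ and $\varepsilon>0$, there is a Markov perfect equilibrium with*
$$
\int_0^T\sup_x|u_R+u_B-\nabla\psi|\,dt\le\varepsilon
$$
*whose expected total expenditure is at least $1/\varepsilon$.*

*(b) The laws of subgame-perfect equilibria are dense in $\mathcal P$.*

When $d=1$, part (a) covers every smooth compactly supported drift.

The proof first solves (3) up to a positive defect in the direction $c$, and then absorbs the defect with many short races. This plan is borrowed from convex integration [10]. The races are supplied by the next lemma, which is proved in the Appendix.

**Lemma 3.** *Given $S,\eta>0$, there are times $0=s_0<\dots<s_n=S$ and a function $\zeta\ge-\eta$ on $[0,S]\times\mathbb R^d$, with $\zeta(0,\cdot)=0$, such that:*

1. *On each slab $(s_k,s_{k+1}]\times\mathbb R^d$, $\zeta$ is smooth, is periodic in $x$, and solves $\partial_s\zeta=\frac12\Delta\zeta-1$.*
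2. *Along Brownian motion from any starting time and point, $\zeta(S-t,X_t)$ is almost surely continuous and $\int|\nabla\zeta(S-t,X_t)|^2dt<\infty$.*
3. *There is a function $\omega(s)$ with*
$$
\frac{|\zeta|+|\nabla\zeta|}{1+|\zeta|}\le\omega(s),\qquad\sup_{s\le S}\int_0^s\frac{\omega(r)}{\sqrt{s-r}}\,dr\le\eta .
$$

*Proof of Theorem 3.* During the last $\tau$ units of time we use the local solution of (3). Its gradient is bounded uniformly for small $\tau$. Let $f\in C_b^\infty$ be its value at calendar time $S=T-\tau$. From now on $s=S-t$, and $\mathcal H=\partial_s-\frac12\Delta$.

*A solution with a defect.* Take a smooth cutoff $0\le\chi(s)\le1$ with $\chi(0)=1$ and $\chi=0$ for $s\ge\tau$. Put
$$
h=\alpha^{-1}\big[\chi\,\Sigma f+(1-\chi)\psi\big]+Ks,\qquad\bar U=c\,h+(D,-D).
$$
Whatever $D$ is, the total drift $\Sigma\nabla\bar U=\alpha\nabla h$ equals $\nabla\psi$ for $s\ge\tau$. We fix $\tau$ so that the last $2\tau$ units of time contribute less than $\varepsilon/2$ to the integral in (a).

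The vectors $c$ and $(1,-1)$ form a basis. By (10), the $(1,-1)$ component of $H(\nabla\bar U)$ contains no $|\nabla h|^2$ term. That component of (3) therefore reads
$$
\mathcal HD=b_1\nabla h\cdot\nabla D+b_2|\nabla D|^2
$$
for constants $b_1,b_2$. This equation is linear if $b_2=0$. Otherwise it is linear in $e^{2b_2D}$. It thus has a global $C_b^\infty$ solution with $\bar U(0)=f$. The remaining component gives
$$
\mathcal H\bar U=H(\nabla\bar U)+\gamma c,\qquad\gamma\in C_b^\infty .
$$
Increasing $K$ adds a constant to $\gamma$ and leaves $D$ unchanged, so we may assume $\gamma\ge1$. In the next two steps, constants may depend on $\bar U$ but not on $\eta$.

*Absorbing the defect.* Take $\zeta$ from Lemma 3 with $\eta\|\gamma\|_\infty\le\frac12$, and set
$$
w=1+\gamma\zeta,\qquad\ell=\log w,\qquad\hat U=\bar U+c\,\ell .
$$
Then $w\ge\frac12$ and $w\ge(1+|\zeta|)/3$, so $|\nabla\ell|\le C\omega$. We have
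$$
\mathcal H\ell=\frac{\mathcal Hw}{w}+\tfrac12|\nabla\ell|^2,\qquad\mathcal Hw=-\gamma+\zeta\,\mathcal H\gamma-\nabla\gamma\cdot\nabla\zeta .
$$
By (10), the terms quadratic in $\nabla\ell$ cancel in the residual $\mathcal R=\mathcal H\hat U-H(\nabla\hat U)$. What remains is
$$
\mathcal R=c\,\frac{\zeta(\gamma^2+\mathcal H\gamma)-\nabla\gamma\cdot\nabla\zeta}{w}-\big[H(\nabla\bar U+c\nabla\ell)-H(\nabla\bar U)-H(c\nabla\ell)\big].\tag{11}
$$
The bracket is bilinear in $\nabla\bar U$ and $\nabla\ell$. Hence $|\mathcal R|\le C\omega$.

*An exact solution.* We seek $U=\hat U+\phi$, where $q=\nabla\phi$ and
$$
\phi(s)=\int_0^sG_{s-r}\big[H(\nabla\hat U+q)-H(\nabla\hat U)-\mathcal R\big](r)\,dr.\tag{12}
$$
Let $\mathcal Tq$ be the gradient of the right side. We use the norm $\sup e^{-\mu s}|q|$ on the ball of radius $e^{-\mu S}$, where $|q|\le1$. On this ball the bracket in (12) is Lipschitz in $q$ with constant $C(1+\omega)$. Since $\|\nabla G_r\|_{L^\infty\to L^\infty}\le Cr^{-1/2}$,
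$$
\operatorname{Lip}(\mathcal T)\le C(\mu^{-1/2}+\eta),\qquad\|\mathcal T0\|\le C\eta .
$$
Fix $\mu$ large and then take $\eta$ small. The map $\mathcal T$ is a contraction of the ball, and its fixed point satisfies $|\phi|+|\nabla\phi|\le C\eta$.

Because $\int_0^S\omega\le\eta\sqrt S$, the function $\phi$ is continuous on $[0,S]\times\mathbb R^d$. By interior regularity, $U$ is a classical solution of the HJB equations inside each slab. It is bounded below, and $U(0)=f$.

Along almost every Brownian path, Lemma 3 shows that $U(S-t,X_t)$ is continuous across the times $s_k$. The feedback $u=\nabla U$ has finite expenditure because $|u|\le C(1+|\nabla\zeta|)$. Thus (4) holds on the whole time interval, including the final local solution. Lemma 1 shows that $u$ is an equilibrium in every subgame.

The total drift differs from $\alpha\nabla h$ by at most $C(\omega+\eta)$, which gives the estimate in (a) for small $\eta$. Finally, (2) and $J(u)=U(S,x_0)$ give
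$$
\frac{\varrho-1}2\,E^u\int_0^T\sum_jm_j|u_j|^2dt\ge m\cdot U(S,x_0)-\sup m\cdot g\ge KS\,m\cdot c-C_0 .
$$
Here $C_0$ does not depend on $K$, since $\ell\ge-\log2$ and we may assume $|\phi|\le1$. Taking $K$ large at the outset proves (a).

*Arbitrary laws.* Take $t_0$ and $\psi(t,x,y)$ from Lemma 2. Perform the construction on $[t_0,T]$ with $y$ as a parameter. The functions $\bar U$ and $\gamma$ are jointly $C_b^\infty$ in $(s,x,y)$, so one choice of $K$ and $\zeta$ serves for all $y$. Differentiating $\ell$ and (11) in $y$ gives
$$
|\nabla_y\nabla\hat U|+|\nabla_y\mathcal R|\le C(1+\omega).
$$
The contraction, and hence its fixed point, is therefore Lipschitz in $y$. So the value $V(x,y)$ at time $t_0$ is bounded and jointly Lipschitz.

Now apply (a) on $[0,t_0]$ with $\psi=0$ and the Lipschitz payoff $V(x,x)$. After $t_0$, follow the equilibrium indexed by $y=X_{t_0}$. The concatenated value process is continuous, is bounded below, and satisfies (4) after every history. Lemma 1 makes the profile subgame perfect. With both drift errors small, Lemma 2 places its law in the given open set. ∎

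## III. Application

We return to the units of [1], with $N=2$ and $d=1$. That paper reports two fitted pairs of coupling parameters: $(0.1432,\,1.7847)$ in the text and $(0.849,\,0.727)$ in a figure caption. Their products are about $0.26$ and $0.62$. Both pairs are weakly coupled, so Theorem 1 justifies the uniqueness assumption at these values for bounded Lipschitz payoffs. Our results concern the whole line, whereas the computations in [1] use a finite interval.

The arms races in [1] are illustrated at $\lambda_R=\lambda_B=3$. At these values an arms race needs no preference over the result at all. For $\lambda_R=\lambda_B=\lambda>1$, we have $c_i=1/(3+\lambda)$. For any $K>0$ and $x_1\in\mathbb R$, the cost functions
$$
V_R=V_B=-\frac{2\sigma^2}{3+\lambda}\log\Big(1+\frac K{\sqrt{T-t}}\,e^{-(x-x_1)^2/(2\sigma^2(T-t))}\Big)
$$
solve the HJB equations for $t<T$. They tend to zero as $t\to T$ at every $x\ne x_1$. By Lemma 1, the feedback $u_i=-\frac12\partial_xV_i$ is a Markov perfect equilibrium for $\Phi_R=\Phi_B=0$. Each player's expected expenditure is $|V_i(0,x_0)|/(\lambda-1)$, which is unbounded in $K$.

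Strong coupling also defeats inference from polls. As in the statistical model of [1], suppose that the latent poll is observed at finitely many fixed dates, with independent Gaussian errors of positive variance.

**Corollary.** *Let $\lambda_R\lambda_B>1$ and let $\Phi$ be bounded and Lipschitz. Suppose that a test based on these observations rejects with probability at most $p$ in every subgame-perfect equilibrium for $\Phi$. Then it rejects with probability at most $p$ under every law in $\mathcal P$.*

*Proof.* Because of the observation errors, the rejection probability is a bounded continuous function of the latent path. Apply Theorem 3(b). ∎

Without a rule for selecting an equilibrium, no hypothesis about such payoffs can be tested with power above its level. Observing the players' efforts does not help if they optimize only approximately. By Theorem 2, every bounded pair of strategies agrees, until just before the election, with an $\varepsilon$-equilibrium for any bounded payoffs.

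## IV. Discussion and conclusion

For bounded Lipschitz payoffs, the two-player interference game has a Markov perfect equilibrium for all nonnegative couplings and every horizon. When $\lambda_R\lambda_B\le1$, this equilibrium is unique and stable. When $\lambda_R\lambda_B>1$, equilibrium play can imitate any behavior of the poll.

The exact equilibria of Theorem 3 act on arbitrarily short time scales and have unbounded values. They are therefore compatible with uniqueness theorems for bounded solutions, such as those of [3]. Theorem 2 shows that the multiplicity persists in bounded strategies under any positive tolerance, although the bound depends on the tolerance and on the target. A model that caps effort at a fixed level is a different game, and our density results do not apply to it.

Two questions remain open here. We have proved exact density only for two players, since for $N\ge3$ the equation for $D$ becomes a nonlinear system. Under weak coupling with discontinuous payoffs, we have proved existence and a bound on spending, but not uniqueness.

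## Appendix: Proof of Lemma 3

For each $\epsilon>0$, we first construct a positive, $2\pi$-periodic solution $R$ of $\partial_sR=\frac12\partial_x^2R$ on $s>0$ such that
$$
|\log R|+|\partial_x\log R|\le\epsilon s^{-1/2},\qquad R(s-t,B_t)\to0\ \text{ a.s. as }t\uparrow s,\tag{A1}
$$
where $B$ is Brownian motion from any point.

Let $\mu$ be the Riesz product $\prod_{k\ge1}(1+a\cos4^kx)$, with $0<a\le\frac13$. It is a periodic measure of mean one. A Riesz product whose frequency ratios are at least $3$, and whose coefficients are not square summable, is singular [11]. Hence $\mu$ is singular. Put $R=G_s\mu$.

The martingale $R(s-t,B_t)/R(s,B_0)$ is the density on $\mathcal F_t$ of a mixture of Brownian bridges. The endpoint law of this mixture is absolutely continuous with respect to $\mu$. The mixture is thus singular to Wiener measure on $\mathcal F_s$, and the martingale tends to zero almost surely.

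For the estimate in (A1), fix $s$ and let $j\ge0$ be the least integer with $4^{j+1}\sqrt s>1$. Write $\mu=\Pi\nu$, where $\Pi$ is the product of the first $j$ factors. Then $|(\log\Pi)'|\le3a/\sqrt s$, so
$$
|\Pi(y)/\Pi(x)-1|\le3a\,ze^z,\qquad z=|x-y|/\sqrt s .
$$
The measure $\nu$ has mean one and period less than $2\pi\sqrt s$. It therefore gives mass at most $C\sqrt s$ to every interval of length $\sqrt s$. Its nonconstant Fourier coefficients are at most $a/2$ and lie at multiples of $4^{j+1}$. Hence
$$
|G_s\nu-1|+\sqrt s\,|\partial_xG_s\nu|\le Ca .
$$
Replacing $\Pi(y)$ by $\Pi(x)$ in the heat kernel integrals now gives
$$
R=\Pi(x)\big(1+O(a)\big),\qquad\sqrt s\,\partial_xR=\Pi(x)\,O(a),
$$
with absolute constants. So $|\partial_x\log R|\le Ca/\sqrt s$ for small $a$. Since $R$ takes the value one in every period, $|\log R|$ obeys a bound of the same form. Taking $a$ small proves (A1).

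Now let $\delta=S/n\le\frac13$ and $s_k=k\delta$. With $x^1$ the first coordinate of $x$, define
$$
\zeta(s,x)=\delta\sum_{k:\,s_k<s}R(s-s_k,x^1)-s .
$$
Property 1 is immediate. The continuity in property 2 follows from (A1). The integral in property 2 is finite because a convergent continuous local martingale has finite quadratic variation.

For $s=s_k+r$ with $0<r\le\delta$, write
$$
\zeta=\delta R(r,x^1)-r+\vartheta,\qquad\vartheta=\delta\sum_{j<k}\big(R(s-s_j,x^1)-1\big).
$$
Every time argument in $\vartheta$ exceeds $\delta$. By (A1), $|\vartheta|+|\nabla\vartheta|\le\delta$ once $\epsilon$ is small. Thus $\zeta\ge-2\delta$ and $1+|\zeta|\ge\delta(1+R)$, where $R=R(r,x^1)$. Using $|R-1|/(1+R)\le|\log R|$, we obtain
$$
\frac{|\zeta|+|\nabla\zeta|}{1+|\zeta|}\le2\delta+\frac{|R-1|+|\partial_xR|}{1+R}\le2\delta+\frac{\epsilon}{\sqrt{s-s_k}}=:\omega(s).
$$
Finally,
$$
\int_0^s\frac{\omega(r)}{\sqrt{s-r}}\,dr\le4\delta\sqrt S+\pi n\epsilon .
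$$
Choosing $n$ large and then $\epsilon$ small gives property 3 and $\zeta\ge-\eta$. ∎
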